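# Spectral risk measures: exact conic formulations on finitely many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral risk measures are often minimized after they have been replaced by a finite mixture of average values-at-risk. We show that no approximation is needed on $n$ scenarios, each of probability at least $1/N$. Every spectral risk measure with a continuous distortion function then has an exact convex formulation of size $O(nN)$, built from linear constraints and the three-dimensional cone over the hypograph of that function. The formulation remains exact when the probabilities range over a compact convex ambiguity set with the same lower bound. The general exact formulation previously known for this problem has size exponential in $n$. The lower bound on the probabilities cannot be dropped: on the whole simplex, the joint risk envelope requires $2^{n-2}$ three-dimensional cones whenever the defining measure has uncountable support. For fixed probabilities that form groups of sizes $n_1,\dots,n_m$, and vary by at most a factor of two in each group, the worst-case size over the hypograph cone is polynomially equivalent to $\prod_j(n_j+1)$.

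**Keywords** Stochastic optimization · Risk measures · Distributionally robust optimization · Extended formulations · Conic programming

**Mathematics Subject Classification** 90C15 · 90C17 · 90C25 · 52A41

## 1 Introduction

Computations with uncertain data typically rest on a finite list of scenarios. The scenarios are often not equally likely, and their probabilities may themselves be uncertain. A risk-averse decision maker then faces the problem

$$\min_{z\in Z_{\rm ad}}\ \max_{p\in\mathcal P}\ \mathcal R_p(J(z)). \tag{1}$$

Here $J(z)\in\mathbb R^n$ lists the costs of the decision $z$ in $n$ scenarios, and $\mathcal P$ is a set of probability vectors, possibly a singleton. The number $\mathcal R_p(x)$ is the spectral risk [1]

$$\mathcal R(X)=\int_{[0,1)}\mathrm{AVaR}_\beta(X)\,\mathrm d\mu(\beta),\qquad \mathrm{AVaR}_\beta(X)=\frac1{1-\beta}\int_\beta^1F_X^{-1}(\alpha)\,\mathrm d\alpha, \tag{2}$$

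of the random variable that takes the value $x_i$ with probability $p_i$. The defining measure $\mu$ is a probability measure on $[0,1)$.

Sorting evaluates $\mathcal R_p$, but it does not give a formulation that one can pass to a conic solver. As Kouri [14, Sect. 5.1] points out, the relevant confidence levels depend on the order of the scenarios and hence on $z$. He therefore replaces (2) by an $N$-point quadrature rule. For fixed $p$, this gives a formulation of size $O(nN)$ whose error is $O(1/N)$ for bounded costs and absolutely continuous $\mu$.

Small exact formulations are known in special cases. Finitely supported $\mu$ lead to linear programs. So do equal probabilities [2,6], for which sorting networks give size $O(n\log n)$ [11]. Rational probabilities reduce to equal ones, at a cost that grows with their common denominator. The formulation of Border's polytope in [3] covers the exponential spectrum for fixed $p$. For uncertain probabilities, the existence of a tractable counterpart was left open in [16]. Jin, Laeven and den Hertog [13] obtained an exact counterpart with one term for each of the $2^n-2$ nontrivial events, and they use cutting planes or piecewise linear approximation when $n$ is large.

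We establish three results.

(i) If all probabilities are at least $1/N$ and $\mathcal P$ is compact and convex, then (1) has an exact formulation of size $O(nN)$ for every $\mu$, apart from the descriptions of $\mathcal P$, $J$ and $Z_{\rm ad}$ (Theorems 1 and 5). This is the order of size of the quadrature approximation, and it is $O(n^2)$ for probabilities of order $1/n$. The nonlinear constraints involve only one three-dimensional cone. For example, it is represented by the exponential cone for the superquantile risk measure.

(ii) If the probabilities may be arbitrarily small and $\mu$ has uncountable support, then the joint risk envelope underlying (1) cannot be described by fewer than $2^{n-2}$ three-dimensional cones. This holds for every choice of cones and any number of linear constraints (Theorem 3). In that setting, the description with one cone per event is optimal up to a factor of four.

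(iii) For fixed $p$, the size is controlled by the number of scales among the probabilities. Suppose that the scenarios form groups of sizes $n_1,\dots,n_m$, within which the probabilities vary by at most a factor of two, and let $\Pi=\prod_j(n_j+1)$. With the cone in (i), size $\Pi^4$ always suffices and size $\Pi^{1/3}/5$ can be necessary (Theorems 2 and 4).

After fixing notation, we recall the risk envelope of a spectral risk measure. We then construct the formulations and prove the lower bounds. Next we derive an explicit reformulation of (1), and we close with examples.

## 2 Notation and terminology

We write $[n]=\{1,\dots,n\}$, $(t)_+=\max\{t,0\}$ and $x(A)=\sum_{i\in A}x_i$. The probability simplex in $\mathbb R^n$ is $\Delta_n$, and $n\ge2$ throughout.

A *conic formulation* of a nonempty compact convex set $C$ is a representation

$$C=\{L\xi+l:\ M\xi=b,\ \ \xi\in K_1\times\dots\times K_r\}, \tag{3}$$

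where $L,l,M,b$ have real entries and each $K_k$ is a closed convex cone in a space of dimension at most three. Its *size* is $r$. It is a formulation *over* a cone $K$ if every factor is $K$ or $\mathbb R_+$. Factors $\mathbb R_+$ correspond to linear inequalities. Equations are not counted, since at most $3r$ of them are independent. Free auxiliary variables can be eliminated because $C$ is bounded, so we use them without comment. A feasible $\xi$ is a *lift* of the point $L\xi+l$.

Our lower bounds use the following standard fact; compare [12].

**Lemma 1** *In (3), replace each $K_k$ by its smallest face that contains $\xi_k$ for all feasible $\xi$. Let $\varphi$ be an affine function whose minimum over $C$ is zero. Then there are vectors $U_k$ with $\langle U_k,\cdot\rangle\ge0$ on $K_k$ and*

$$\varphi(L\xi+l)=\sum_k\langle U_k,\xi_k\rangle\qquad\text{whenever }M\xi=b. \tag{4}$$

*If all factors are polyhedral, the replacement is unnecessary.*

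*Proof* After the replacement, a relative interior point of the feasible set lies in the relative interior of the product cone. Hence the conic program that minimizes $\varphi(L\xi+l)$ has no duality gap and its dual is solvable. An optimal dual slack vector satisfies (4). In the polyhedral case, use linear programming duality. □

## 3 Risk measures

The spectral function and the *distortion function* of (2) are

$$h(\beta)=\int_{[0,\beta]}\frac{\mathrm d\mu(\alpha)}{1-\alpha}\qquad\text{and}\qquad g(s)=\int_{1-s}^1h(\beta)\,\mathrm d\beta .$$

The function $g$ is continuous, concave and nondecreasing on $[0,1]$, with $g(0)=0$ and $g(1)=1$. Every such function arises from some $\mu$. We write $g'(s)=h(1-s)$ and

$$g^*(\lambda)=\max_{0\le s\le1}\{g(s)-\lambda s\}=\int_0^1(g'(s)-\lambda)_+\,\mathrm ds,$$

so that $g(s)=\inf_\lambda\{g^*(\lambda)+\lambda s\}$. The cone over the hypograph of $g$ is

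$$K_g=\{(w,u,v):\ 0\le u\le w,\ \ v\le w\,g(u/w)\},$$

where $w\,g(u/w)$ is zero for $w=0$. It is closed and convex, and

$$v-\lambda u\le w\,g^*(\lambda)\qquad\text{for all }(w,u,v)\in K_g,\ \lambda\in\mathbb R. \tag{5}$$

Given $p\in\Delta_n$ and an order of the scenarios, divide $[0,1]$ into intervals $I_i$ of lengths $p_i$, placed from left to right in that order. Let $q_i$ be the increment of $g$ over $I_i$. We call $(p,q)$ a *greedy pair*. If $p_i>0$, then $\rho_i=q_i/p_i$ is the *slope* of scenario $i$. When the order sorts $x$ decreasingly, (2) gives $\mathcal R_p(x)=q\cdot x$.

The set function $A\mapsto g(p(A))$ is submodular. By Edmonds' theorem [7], the *risk envelope*

$$\mathcal Q(p)=\{q\in\mathbb R^n:\ q([n])=1,\ \ q(A)\le g(p(A))\ \text{ for all }A\subseteq[n]\}$$

is therefore the convex hull of the vectors $q$ for which $(p,q)$ is greedy, and

$$\mathcal R_p(x)=\max_{q\in\mathcal Q(p)}q\cdot x. \tag{6}$$

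As in [13], uncertain probabilities lead to the *joint risk envelope*

$$\mathcal U=\{(p,q):\ p\in\Delta_n,\ q\in\mathcal Q(p)\}.$$

This set is compact and convex. Its definition gives a formulation with $2^n-2$ copies of $K_g$.

## 4 Computation

In this section, we give two constructions. The first treats $p$ as a variable. The second assumes that $p$ is fixed, but permits arbitrarily large gaps between its scales.

### 4.1 Variable probabilities

Fix an integer $N\ge2$ and define

$$\lambda_k=N\Big(g\big(\tfrac kN\big)-g\big(\tfrac{k-1}N\big)\Big),\qquad k=1,\dots,N.$$

Then $\lambda_1\ge\dots\ge\lambda_N\ge0$. The construction rests on the observation that these numbers separate the slopes of the scenarios, whatever their order.

**Lemma 2** *Let $(p,q)$ be a greedy pair in which every nonzero $p_i$ is at least $1/N$. Then all slopes lie in $[\lambda_N,\lambda_1]$, and each open interval $(\lambda_{k+1},\lambda_k)$ contains the slope of at most one scenario.*

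*Proof* The slope of a chord of $g$ does not increase when either endpoint moves to the right. Comparing $I_i$ with $[0,1/N]$ and $[1-1/N,1]$ proves the first claim.

Now let $I_i$ lie to the left of $I_j$, both of positive length. Choose $l$ such that $I=[(l-1)/N,l/N]$ contains the right endpoint of $I_i$. Both $I_i$ and $I_j$ have length at least $1/N$. Hence the left endpoints of $I_i,I,I_j$ are in nondecreasing order, and so are the right endpoints. Thus $\rho_i\ge\lambda_l\ge\rho_j$, which proves the second claim. □

Let $\mathcal U_N$ be the set of pairs $(p,q)$ that satisfy

$$p\in\Delta_n,\qquad q([n])=1,\qquad \lambda_Np\le q\le\lambda_1p, \tag{7}$$

and for which, for each $k\in[N-1]$, there are vectors $w,u,v,\hat p,\hat q\in\mathbb R^n$, depending on $k$, with

$$w([n])=1,\qquad (w_i,u_i,v_i)\in K_g,\qquad (w_i,u_i+\hat p_i,v_i+\hat q_i)\in K_g\quad(i\in[n]), \tag{8a}$$

$$\sum_i\big(q_i-\hat q_i-\lambda(p_i-\hat p_i)\big)_+\le\sum_i(v_i-\lambda u_i)\qquad\text{for }\lambda\in\{\lambda_k,\lambda_{k+1}\}. \tag{8b}$$

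After introducing a variable for each positive part, we obtain a formulation with $2n(N-1)$ copies of $K_g$ and $O(nN)$ linear inequalities.

**Theorem 1** *The set $\mathcal U_N$ is contained in $\mathcal U$. It contains every $(p,q)\in\mathcal U$ in which all nonzero $p_i$ are at least $1/N$.*

*Proof* Let $(p,q)\in\mathcal U_N$ and set $\psi(\lambda)=\sum_i(q_i-\lambda p_i)_+$. We claim that $\psi\le g^*$ on $\mathbb R$. By (7), we have $\psi(\lambda)=0\le g^*(\lambda)$ for $\lambda\ge\lambda_1$, and $\psi(\lambda)=1-\lambda\le g^*(\lambda)$ for $\lambda\le\lambda_N$.

The left side of (8b) is convex in $\lambda$ and the right side is affine. Hence (8b) holds on all of $[\lambda_{k+1},\lambda_k]$. On this interval, subadditivity of the positive part, (8a) and (5) give

$$\begin{aligned}\psi(\lambda)&\le\sum_i\big(v_i-\lambda u_i+(\hat q_i-\lambda\hat p_i)_+\big)\\&=\sum_i\max\{v_i-\lambda u_i,\ v_i+\hat q_i-\lambda(u_i+\hat p_i)\}\le\sum_iw_i\,g^*(\lambda)=g^*(\lambda).\end{aligned}$$

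This proves the claim. It follows that $q(A)\le g^*(\lambda)+\lambda p(A)$ for every $A$ and $\lambda$. Taking the infimum over $\lambda$ shows that $(p,q)\in\mathcal U$.

For the second assertion, it suffices to treat greedy pairs, since $\mathcal U_N$ is convex. Lemma 2 gives (7). Fix $k$ and let $B$ be the set of scenarios with slope at least $\lambda_k$. If some scenario $j$ has its slope in $(\lambda_{k+1},\lambda_k)$, put $(\hat p_j,\hat q_j)=(p_j,q_j)$. Otherwise take $j=1$ and $\hat p_j=\hat q_j=0$. In both cases put

$$(w_j,u_j,v_j)=(1,p(B),q(B)),$$

and set the remaining auxiliary variables to zero. Then (8a) holds because $q\in\mathcal Q(p)$. By Lemma 2, only the scenarios in $B$ contribute to the left side of (8b). Both sides therefore equal $q(B)-\lambda p(B)$. □

*Remark 1* The weights $w_i$ convexify the choice of the exceptional scenario $j$, in the manner of disjunctive programming [5]. The order of the scenarios is never encoded. Lemma 2 lets us use $N-1$ separate disjunctions with $n$ cases each.

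*Remark 2* Let $g_N$ be the piecewise linear interpolant of $g$ at the points $k/N$. It is the distortion function of a mixture of at most $N$ AVaRs. Its entire joint risk envelope lies in $\mathcal U_N$: take $(w_1,u_1,v_1)=(1,k/N,g(k/N))$ and set the other auxiliary variables to zero. Thus, even for small probabilities, $\mathcal U_N$ is at least as accurate as this quadrature rule.

### 4.2 Fixed probabilities

We now write all the points $(p(A),q(A))$ as averages of a small number of points, with weights that do not depend on $q$. The construction may be read as a randomized communication protocol; see [8] for this view of linear formulations.

**Lemma 3** *Let $p\in\mathbb R^\nu$ be positive with $\max_ip_i\le2\min_ip_i$. There are a set $T$ with $|T|\le(\nu+1)^4$ and probability vectors $\alpha(A)$ on $T$, for $A\subseteq[\nu]$, with the following property. For every $q\in\mathbb R^\nu$ there are points*

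$$\zeta_\tau\in\{(p\cdot b,\ q\cdot b-c):\ b\in[0,1]^\nu,\ c\ge0\},\qquad\tau\in T, \tag{9}$$

*such that $\sum_\tau\alpha_\tau(A)\zeta_\tau=(p(A),q(A))$ for all $A$.*

*Proof* Round each $p_i$ down to a multiple $\tilde p_i$ of $\min_jp_j/(2\nu)$. The errors $\varepsilon_i=p_i-\tilde p_i$ satisfy $0\le\nu\varepsilon_i\le p_i/2$. The sum $\tilde p(A)$ takes at most $4\nu^2+1$ values.

Let $T$ consist of the triples $(t,i,a)$, where $t$ is such a value, $i\in[\nu]$ and $a\in\{0,1\}$. Then $|T|\le8\nu^3+2\nu\le(\nu+1)^4$. Let $\alpha(A)$ be uniform on the $\nu$ triples $(\tilde p(A),i,\mathbb 1_A(i))$.

Given $q$, place intervals of lengths $\tilde p_i$ consecutively from $0$, in decreasing order of $\rho_i=q_i/p_i$. Given $t$, choose $j$ whose closed interval contains $t$. Let $B$ be the set of indices preceding $j$, with or without $j$ itself, whichever makes $D=t-\tilde p(B)$ smaller in absolute value. Then $|D|\le p_j/2$. Moreover, $D\ge0$ if $j\notin B$ and $D\le0$ if $j\in B$. Write $b=\mathbb 1_B$ and define

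$$\zeta_{t,i,a}=(p(B),q(B))+D\,(1,\rho_j)+\nu(a-b_i)\big((p_i,q_i)-\tilde p_i\,(1,\rho_j)\big).$$

For $t=\tilde p(A)$ and $a=\mathbb 1_A(i)$, the average of these points over $i$ is $(p(A),q(A))$.

To verify (9), obtain $b'$ from $b$ by adding $D/p_j$ to coordinate $j$ and $\nu(a-b_i)\varepsilon_i/p_i$ to coordinate $i$. Both changes point into the cube and have size at most $1/2$. Hence $b'\in[0,1]^\nu$, even if $i=j$. We have

$$\zeta_{t,i,a}=(p\cdot b',\ q\cdot b')+\big(0,\ \nu\tilde p_i(a-b_i)(\rho_i-\rho_j)\big).$$

The last entry is nonpositive, since $\rho_i\ge\rho_j$ when $b_i=1$ and $\rho_i\le\rho_j$ when $b_i=0$. □

**Theorem 2** *Let $p\in\Delta_n$ be positive. Suppose that $[n]$ is partitioned into groups $C_1,\dots,C_m$ of sizes $n_1,\dots,n_m$, and that $p$ varies by at most a factor of two within each group. Let $\Pi=\prod_j(n_j+1)$. Then $\mathcal Q(p)$ has a formulation over $K_g$ of size at most $\Pi^4$ whose coefficients do not depend on $g$.*

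*Proof* Apply Lemma 3 to each group, obtaining $T_j$ and $\alpha^j$. For each $\tau\in T_1\times\dots\times T_m$, introduce a variable $\zeta_\tau\in\mathbb R^2$ with $(1,\zeta_\tau)\in K_g$. Impose the linear equations $q([n])=1$ and

$$(p(A),q(A))=\sum_\tau\Big(\prod_j\alpha^j_{\tau_j}(A\cap C_j)\Big)\zeta_\tau\qquad\text{for all }A\subseteq[n].$$

The hypograph of $g$ is convex, so every feasible $q$ belongs to $\mathcal Q(p)$.

Conversely, let $q\in\mathcal Q(p)$. Take the points $\zeta^j_{\tau_j}$ from Lemma 3 and set $\zeta_\tau=\sum_j\zeta^j_{\tau_j}$. Then the equations hold. By (9), $\zeta_\tau$ lies on or below a point $(p\cdot b,q\cdot b)$ with $b\in[0,1]^n$. That point is a convex combination of the points $(p(A),q(A))$, so it lies in the hypograph of $g$. Hence $(1,\zeta_\tau)\in K_g$. □

## 5 Lower bounds

Both constructions become large when the probabilities occupy many scales. We show that this is unavoidable. In both proofs, we assign to each event $A$ a greedy pair at which the constraint for $A$ is active and those for all other events in a large family are nearly active. We then show that one cone cannot enforce two of these constraints.

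### 5.1 Variable probabilities

The next theorem applies in particular to every absolutely continuous $\mu$. Its proof begins with a pigeonhole argument on faces. Arguments of this type were used in [4,9] to exclude formulations with small semidefinite blocks.

**Theorem 3** *If the support of $\mu$ is uncountable, then every conic formulation of $\mathcal U$ has at least $2^{n-2}$ nonpolyhedral factors.*

*Proof* Let $m=n-2$ and label the scenarios $0,1,\dots,m+1$. We identify $A\subseteq[m]$ with its indicator word $a_1\dots a_m$ and write $\bar A=A\cup\{0\}$.

*Step 1: moving faces.* Choose a compact interval in $(0,1)$ that contains an uncountable set $S$ of points $s$ with $1-s\in\operatorname{supp}\mu$. The function $g$ is not affine near any point of $S$. Its supergradients on the chosen interval lie in some $[0,\Lambda]$. Fix a supergradient $\lambda(s)$ for each $s\in S$ and define

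$$\varphi_{A,s}(p,q)=g(s)+\lambda(s)\big(p(\bar A)-s\big)-q(\bar A).$$

The minimum of this function over $\mathcal U$ is zero. Lemma 1 provides vectors $U_k(A,s)$. Let $F_k(A,s)$ be the face of $K_k$ orthogonal to $U_k(A,s)$.

A map on an uncountable set is constant or injective on an uncountable subset. After shrinking $S$ finitely many times, we may therefore assume that each map $s\mapsto F_k(A,s)$ is either constant, or injective with values different from $\{0\}$ and $K_k$. In the second case we say that $k$ is *moving for* $A$. Such a factor has infinitely many faces. It is thus nonpolyhedral and is the cone over a planar convex body.

Fix $s^*\in S$ and let $d(s)=g(s^*)+\lambda(s^*)(s-s^*)-g(s)\ge0$. The zero set of $d$ is an interval on which $g$ is affine, so it contains at most two points of $S$. Pass to an uncountable subset of $S$ on which $d\ge d_0>0$.

Let $\xi$ lift a pair with $p(\bar A)=s\in S$ and $q(\bar A)=g(s)$. Then $\varphi_{A,s}$ vanishes at this pair, so $\xi_k\in F_k(A,s)$ for all $k$. If $k$ is not moving for $A$, this face equals $F_k(A,s^*)$. Applying (4) to $\varphi_{A,s^*}$ yields

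$$d_0\le d(s)=\sum_{k\text{ moving for }A}\langle U_k(A,s^*),\xi_k\rangle .$$

Consequently there is $c>0$, independent of $A$, $s$ and $\xi$, such that

$$\|\xi_k\|\ge c\quad\text{for some }k\text{ that is moving for }A. \tag{10}$$

*Step 2: a binary tree in $S$.* Call distinct points $s,s'\in S$ *separated* if $F_k(A,s)\cap F_k(A',s')=\{0\}$ for all $A,A'$ and all $k$ that are moving for both. An extreme point or edge of a planar convex body meets at most five extreme points and edges. By injectivity, each $s$ is thus separated from all but finitely many $s'$.

Give $S$ the metric induced by the map $s\mapsto\big(s,(U_k(A,s))_{A,k}\big)$ into Euclidean space. After deleting countably many points, we may assume that every nonempty open subset of $S$ is uncountable.

We construct nonempty open sets $S_\tau$ for binary words $\tau$ of length at most $m$, starting with $S$ for the empty word. Given $S_\tau$, choose separated points $s<s'$ in it. If $k$ is moving for $A$ and $A'$, then $U_k(A,s)+U_k(A',s')$ is strictly positive on $K_k\setminus\{0\}$. Hence there are $\gamma_\tau>0$ and open neighborhoods $S_{\tau0},S_{\tau1}\subseteq S_\tau$ of $s,s'$ such that

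$$\langle U_k(A,t)+U_k(A',t'),\zeta\rangle\ge\gamma_\tau\|\zeta\|\qquad(t\in S_{\tau0},\ t'\in S_{\tau1},\ \zeta\in K_k) \tag{11}$$

for all such $A,A',k$. Shrink the neighborhoods so that $S_{\tau0}$ lies to the left of $S_{\tau1}$ and both have diameter at most $\varepsilon_\tau$, where $2\Lambda\varepsilon_\tau<c\gamma_\tau$.

*Step 3: one factor for each event.* For each $A$, choose $s_A\in S_{a_1\dots a_m}$. For each $i\in[m]$, also choose a point $t_i$ in $S_{a_1\dots a_{i-1}(1-a_i)}$. The points $t_i$ with $i\in A$ lie to the left of $s_A$ and increase with $i$. The others lie to the right of $s_A$ and decrease with $i$.

Together with $s_A$, these points divide $[0,1]$ into $m+2$ intervals. Assign the first to scenario $0$ and the last to scenario $m+1$. Assign to scenario $i\in[m]$ the interval adjacent to $t_i$ on the side of $s_A$. The resulting greedy pair $(p,q)$ satisfies $p(\bar A)=s_A$ and $q(\bar A)=g(s_A)$. Choose a lift $\xi^A$ of it and an index $k(A)$ as in (10).

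Suppose that $k(A)=k(A')=k$ for some $A'\ne A$. Let $i$ be the first position at which the two words differ, and let $\tau=a_1\dots a_{i-1}$. In the pair constructed for $A$, let $B$ be the set of scenarios to the left of $t_i$. Then $p(B)=t_i$ and $q(B)=g(t_i)$.

The sets $B$ and $\bar A'$ differ only in scenarios from $\{i+1,\dots,m\}$. The intervals of these scenarios have their endpoints in $S_{\tau a_i}$, so their total length is at most $\varepsilon_\tau$. In addition, $|t_i-s_{A'}|\le\varepsilon_\tau$. Therefore

$$\varphi_{A',s_{A'}}(p,q)\le g(s_{A'})+\lambda(s_{A'})(t_i-s_{A'})-g(t_i)+\Lambda\varepsilon_\tau\le2\Lambda\varepsilon_\tau .$$

Since $\varphi_{A,s_A}(p,q)=0$, relations (10), (11) and (4) give

$$c\gamma_\tau\le\langle U_k(A,s_A)+U_k(A',s_{A'}),\xi_k^A\rangle\le2\Lambda\varepsilon_\tau .$$

This contradicts the choice of $\varepsilon_\tau$. Hence the $2^m$ indices $k(A)$ are distinct. □

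### 5.2 Fixed probabilities

For fixed $p$, the envelope is a polytope and has no moving faces. We use algebraically independent values of $g$ instead. Counting transcendence degrees is an idea from the theory of linear formulations [10]. Here we combine it with derivations, in order to locate the cone that supplies each value of $g$.

**Theorem 4** *Let $n_1,\dots,n_m$ be positive integers with sum $n$, and let $\Pi=\prod_j(n_j+1)$. There are a positive rational $p\in\Delta_n$, constant on groups of these sizes, and a distortion function $g$ such that every formulation of $\mathcal Q(p)$ over $K_g$ has size at least $\Pi^{1/3}/5$.*

*Proof* *Step 1: the example.* Set $\eta=1/(24n^2\Pi)$. Give each scenario in group $j$ the probability $\pi_j$, proportional to $\eta^j$, and fix an order within each group. Let $\mathcal A$ consist of the sets, other than $\emptyset$ and $[n]$, that meet every group in an initial segment. Then $|\mathcal A|=\Pi-2$. Write $s_A=p(A)$.

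For $A\in\mathcal A$, order the scenarios as follows. First list the members of $A$ from groups $1,\dots,m$, and then the remaining scenarios from groups $m,\dots,1$. Keep the fixed order within each group. Let $(p,q^A)$ be the corresponding greedy pair, so that $q^A(A)=g(s_A)$.

Choose a common denominator $D$ of the probabilities with $1/D\le\pi_m/8$. For the moment, let $g$ be the piecewise linear interpolant of $2s-s^2$ at the nodes $0,1/D,\dots,1$. Suppose that $A,A'\in\mathcal A$ first differ in group $j$. Then $|s_A-s_{A'}|\ge(1-n\eta)\pi_j\ge\pi_j/2$. We claim that

$$g(s_{A'})-q^A(A')<3n^2\eta\pi_j^2\qquad\text{and}\qquad \ell(s_A)-g(s_A)>\pi_j^2/8 \tag{12}$$

for every affine $\ell\ge g$ with $\ell(s_{A'})=g(s_{A'})$.

Expanding the squares shows that the first difference equals $2\sum p_ip_{i'}$. The sum runs over the pairs in which $i\notin A'$ precedes $i'\in A'$ in the order for $A$. Both members of such a pair belong to groups numbered at least $j$, and one belongs to a later group. The difference is thus at most $2n^2\eta\pi_j^2$.

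For the second bound, the slope of $\ell$ is within $1/D$ of $2-2s_{A'}$. With $d=|s_A-s_{A'}|$, the difference is therefore at least $d^2-d/D\ge3\pi_j^2/16$. This proves (12).

Now perturb the node values $g(s_A)$, $A\in\mathcal A$, to make them algebraically independent over $\mathbb Q$. If the perturbation is small, then $g$ remains increasing and concave, has a kink at every interior node, and satisfies (12).

*Step 2: locating the values of $g$.* Consider a formulation over $K_g$ of size $r$. Exchanging adjacent scenarios $i,i'$ changes the greedy vector by a nonzero multiple of $\mathbb 1_{\{i\}}-\mathbb 1_{\{i'\}}$. Hence $n-1=\dim\mathcal Q(p)\le3r$. After removal of redundant equations, $L,l,M,b$ have at most $E=(3r+1)(6r+1)$ entries. Let $\mathbb F$ be the field that they generate.

The cone $K_g$ is generated by $(0,0,-1)$ and the vectors $\omega_s=(1,s,g(s))$, where $s$ is a node. For $A\in\mathcal A$, choose a lift $\xi^A$ of $q^A$ and write each of its components as a nonnegative combination of generators. In a factor $K_k=K_g$, let $\beta^A_{k,s}$ be the coefficient of $\omega_s$.

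Apply Lemma 1 to $q\mapsto g(s_A)-q(A)$ to obtain vectors $U_k^A$. Every generator with a nonzero coefficient in $\xi^A_k$ is orthogonal to $U_k^A$. For the factors $K_g$, put $\alpha_k^A=\langle U_k^A,(0,0,-1)\rangle\ge0$. If $\alpha_k^A>0$, then

$$\langle U_k^A,\omega_s\rangle=\alpha_k^A\big(\ell_k^A(s)-g(s)\big) \tag{13}$$

for an affine function $\ell_k^A\ge g$, which touches $g$ at no more than two nodes. It follows that the matrix

$$W(A,A')=\sum_{k:\,K_k=K_g}\alpha_k^A\,\beta^A_{k,s_{A'}},\qquad A,A'\in\mathcal A,$$

has at most $2r$ nonzero entries in each row.

Let $\partial$ be a derivation of the field $\mathbb R$ that vanishes on $\mathbb F$, and apply it to vectors entrywise. Then $M\,\partial\xi^A=0$ and $L\,\partial\xi^A=\partial q^A$. Subtracting (4) at $\xi^A$ from (4) at $\xi^A+\partial\xi^A$ gives

$$-\partial\big(g(s_A)\big)=\sum_k\langle U_k^A,\partial\xi_k^A\rangle .$$

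Expand the right side by the product rule. Every term in which a coefficient is differentiated vanishes, because the coefficient is zero or its generator is orthogonal to $U_k^A$. The nodes and the unperturbed node values are rational. We are left with

$$\partial\big(g(s_A)\big)=\sum_{A'\in\mathcal A}W(A,A')\,\partial\big(g(s_{A'})\big).$$

At least $|\mathcal A|-E$ of the numbers $g(s_A)$ are algebraically independent over $\mathbb F$. In characteristic zero, a derivation over $\mathbb F$ can be prescribed arbitrarily on such numbers. Hence $\operatorname{rank}(I-W)\le E$.

A basis chosen among the rows of $I-W$ has at most $(2r+1)E$ nonzero entries in total. Thus $I-W$ has at most that many nonzero columns. In particular, $W(A,A)=1$ for all but at most $(2r+1)E$ sets $A$.

*Step 3: counting.* Suppose that $r<\Pi^{1/3}/5$. Then $2+r+(2r+1)E\le87r^3<\Pi$, so more than $r$ sets satisfy $W(A,A)=1$. Each of them has an index $k$ with $\alpha_k^A\beta^A_{k,s_A}\ge1/r$. Two of them, say $A$ and $A'$, share this index.

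The line $\ell_k^{A'}$ touches $g$ at $s_{A'}$. By (4), (12) and (13),

$$3n^2\eta\pi_j^2>g(s_{A'})-q^A(A')\ge\alpha_k^{A'}\beta^A_{k,s_A}\,\pi_j^2/8 .$$

Therefore $\alpha_k^{A'}\beta^A_{k,s_A}<1/\Pi$. The same holds with $A$ and $A'$ exchanged. Multiplying the two inequalities gives $1/r^2<1/\Pi^2$, which contradicts $r<\Pi^{1/3}/5$. □

*Remark 3* If all $n_j=1$, then $\Pi=2^n$ and the probabilities in the proof have $O(n^2)$ bits each. Hence no size bound that is polynomial in $n$ and $\log N$ holds uniformly in $g$ for formulations over $K_g$.

## 6 Optimization

We return to (1) and state the dual form of Theorem 1 explicitly. For $k\in[N-1]$ and $a\in\mathbb R^2_+$, define

$$e_k(\lambda)=(\lambda-\lambda_k,\ \lambda-\lambda_{k+1}),$$

$$G_k(a)=\int_0^1\big(a\cdot e_k(g'(s))\big)_+\,\mathrm ds=(a_1+a_2)\,g^*\Big(\frac{a_1\lambda_k+a_2\lambda_{k+1}}{a_1+a_2}\Big),$$

with $G_k(0)=0$. Each $G_k$ is sublinear. Let $\sigma_{\mathcal P}(y)=\max_{p\in\mathcal P}p\cdot y$. Given $x\in\mathbb R^n$, consider the convex program

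$$\min\quad \sigma_{\mathcal P}(y)+c_0+c_1+\sum_{k=1}^{N-1}\max_{i\in[n]}\big\{G_k(a_{ki})+G_k(t_k-a_{ki})\big\} \tag{14a}$$

in the variables $y\in\mathbb R^n$, $c_0,c_1\in\mathbb R$ and $t_k,a_{ki}\in\mathbb R^2$, subject to $0\le a_{ki}\le t_k$ and

$$\lambda x_i-y_i\le c_0+c_1\lambda+\sum_{k=1}^{N-1}a_{ki}\cdot e_k(\lambda)\qquad\text{for }i\in[n],\ \lambda\in\{\lambda_1,\lambda_N\}. \tag{14b}$$

The second half of the next proof is a finite version of the conjugate representation of spectral risk in [15].

**Theorem 5** *Let $\mathcal P\subseteq\Delta_n$ be nonempty, compact and convex, with $p_i\ge1/N$ for all $p\in\mathcal P$ and all $i$. Then the minimum in (14) is attained and equals $\max_{p\in\mathcal P}\mathcal R_p(x)$.*

*Proof* Take a feasible point and a greedy pair $(p,q)$ with $p\in\mathcal P$. Constraint (14b) is affine in $\lambda$, so by Lemma 2 it holds at $\lambda=\rho_i$. Multiply by $p_i$ and sum over $i$ to obtain

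$$q\cdot x\le p\cdot y+c_0+c_1+\sum_k\sum_ip_i\,a_{ki}\cdot e_k(\rho_i). \tag{15}$$

Fix $k$. Let $H$ be the union of the intervals $I_i$ with $\rho_i\ge\lambda_k$. If a scenario $j$ has its slope in $(\lambda_{k+1},\lambda_k)$, put $H'=H\cup I_j$. Otherwise put $H'=H$ and $j=1$.

We have $e_k(\rho_i)\ge0$ when $\rho_i\ge\lambda_k$, and $e_k(\rho_i)\le0$ when $\rho_i\le\lambda_{k+1}$. Moreover, $p_ie_k(\rho_i)=\int_{I_i}e_k(g')\,\mathrm ds$. Hence Lemma 2 gives

$$\begin{aligned}\sum_ip_i\,a_{ki}\cdot e_k(\rho_i)&\le(t_k-a_{kj})\cdot\int_He_k(g')\,\mathrm ds+a_{kj}\cdot\int_{H'}e_k(g')\,\mathrm ds\\&\le G_k(t_k-a_{kj})+G_k(a_{kj}).\end{aligned}$$

By (15) and (6), the objective is at least $\max_{p\in\mathcal P}\mathcal R_p(x)$.

We now construct a feasible point that attains this value. The function $f(p)=\mathcal R_p(x)$ is concave because $\mathcal U$ is convex. The set $\mathcal P$ lies in the relative interior of $\Delta_n$. Thus $f$ has a maximizer $p^*$ over $\mathcal P$, and the optimality condition gives a supergradient $y$ of $f$ at $p^*$ with $\sigma_{\mathcal P}(y)=p^*\cdot y$.

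Let $\Phi(\lambda)=\max_i\{\lambda x_i-y_i\}$. Since $g'$ is monotone, $[0,1]$ splits into intervals $I_i$, some possibly empty, on which the $i$th term attains $\Phi(g'(s))$ almost everywhere. For the associated greedy pair $(p,q)$,

$$\int_0^1\Phi(g')\,\mathrm ds=q\cdot x-p\cdot y\le f(p)-p\cdot y\le f(p^*)-\sigma_{\mathcal P}(y). \tag{16}$$

Extend the restriction of $\Phi$ to $[\lambda_N,\lambda_1]$ by its outermost affine pieces, or by a supporting line if that interval is a point. The result is a function

$$\tilde\Phi(\lambda)=c_0+c_1\lambda+\sum_jd_j(\lambda-\theta_j)_+\le\Phi(\lambda),$$

with $d_j>0$ and $\theta_j\in(\lambda_N,\lambda_1)$. Write $(r)_+=\max_{0\le\varepsilon\le1}\varepsilon r$. For each $i$, the minimax theorem then provides numbers $\varepsilon_{ij}\in[0,1]$ such that

$$\lambda x_i-y_i\le c_0+c_1\lambda+\sum_j\varepsilon_{ij}d_j(\lambda-\theta_j)\qquad\text{for all }\lambda\in[\lambda_N,\lambda_1].$$

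Choose $k(j)$ with $\theta_j\in[\lambda_{k(j)+1},\lambda_{k(j)}]$. There is $b_j\in\mathbb R_+^2$ with $b_j\cdot e_{k(j)}(\lambda)=d_j(\lambda-\theta_j)$ for all $\lambda$. Set

$$t_k=\sum_{j:\,k(j)=k}b_j,\qquad a_{ki}=\sum_{j:\,k(j)=k}\varepsilon_{ij}b_j .$$

This point is feasible. By sublinearity of the $G_k$, its objective value is at most

$$\sigma_{\mathcal P}(y)+c_0+c_1+\sum_jG_{k(j)}(b_j)=\sigma_{\mathcal P}(y)+\int_0^1\tilde\Phi(g')\,\mathrm ds .$$

By (16), this is at most $f(p^*)$. □

**Corollary 1** *Under the assumptions of Theorem 5, substitute $x=J(z)$ in (14) and minimize also over $z\in Z_{\rm ad}$. The resulting problem has the same optimal value and the same optimal decisions as (1). It is convex if $Z_{\rm ad}$ and all $J_i$ are convex.*

*Proof* Apply Theorem 5 for each $z$. Convexity follows because the coefficients $\lambda_1$ and $\lambda_N$ of $x_i$ in (14b) are nonnegative. □

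*Remark 4* For known positive probabilities, take $\sigma_{\mathcal P}(y)=p\cdot y$ and $N=\lceil1/\min_ip_i\rceil$. Several common ambiguity sets around a positive vector $\bar p$ supply their own lower bounds. The $\varepsilon$-contamination set satisfies $p_i\ge(1-\varepsilon)\bar p_i$. The $\chi^2$ ball $\sum_i(p_i-\bar p_i)^2/p_i\le r$ satisfies $p_i\ge\bar p_i^2/(1+r)$.

## 7 Examples

Table 1 lists three standard families. In each case, $K_g$ is represented by linear constraints and one standard cone. For the superquantile risk measure [17], $\mu$ is uniform on $[1-a,1)$ with $0<a\le1$. Then $(w,u,v)\in K_g$ if and only if $0\le u\le w$ and

$$v\le t-t\log(t/w)\quad\text{for some }0\le t\le u/a,$$

where the right side is zero at $t=0$.

**Table 1** Distortion functions and their conjugates on $[\lambda_N,\lambda_1]$

| Risk measure | $g(s)$ | $g^*(\lambda)$ | Cone |
|---|---|---|---|
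| Superquantile | $t-t\log t$, with $t=\min\{s/a,1\}$ | $e^{-a\lambda}$ | exponential |
| Proportional hazard, $0<\theta<1$ | $s^\theta$ | $(1-\theta)(\theta/\lambda)^{\theta/(1-\theta)}$ | power |
| Dual power, $\theta>1$ | $1-(1-s)^\theta$ | $1-\lambda+(\theta-1)(\lambda/\theta)^{\theta/(\theta-1)}$ | power |

More generally, Scheiderer [18] proved that every closed convex semialgebraic subset of the plane is second-order cone representable. For semialgebraic $g$, apply this to $\{(u,v):0\le u\le1,\ 0\le v\le g(u)\}$, homogenize, and add the ray generated by $(0,0,-1)$. This represents $K_g$. Theorem 1 then gives second-order cone formulations of size $O(nN)$, with a constant that depends only on $g$. This covers the measure $\mu=\mathrm{Beta}(5,2)$ used in [14, Sect. 8.2], for which $g$ is a polynomial.

Since $\mathcal Q(p)$ is a polytope, one may wonder whether the exponential cone is needed in the first example. The counting argument of [10] shows that not even semidefinite constraints can replace it at polynomial size.

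**Proposition 1** *Let $g(s)=s-s\log s$. For almost every $p\in\Delta_n$, the following holds. If $\mathcal Q(p)$ is an affine image of an affine section of the cone of positive semidefinite $r\times r$ matrices, then $(r^2+n)^2\ge2^{n-1}-1$.*

*Proof* Regard $p_1,\dots,p_{n-1}$ as independent variables. Consider the functions $g(p(A))$ for nonempty $A\subseteq[n-1]$. Analytic continuation along a small loop around a generic point of the complex hyperplane $p(A)=0$ changes $g(p(A))$ by $\pm2\pi\mathrm i\,p(A)$ and fixes the other functions. A polynomial relation among the functions would therefore vanish on a product of infinite sets, so it is trivial.

There are countably many rational polynomials, and a nonzero analytic function vanishes only on a null set. Hence the $2^{n-1}-1$ numbers $g(p(A))$ are algebraically independent over $\mathbb Q$ for almost every $p$.

A semidefinite representation without redundant equations has at most $(r^2+n)^2$ coefficients. By the Tarski–Seidenberg theorem, each number $g(p(A))=\max_{q\in\mathcal Q(p)}q(A)$ is algebraic over the field that they generate. Comparing transcendence degrees proves the bound. □

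Thus, for almost every $p$ with all $p_i\ge1/(2n)$, this envelope has a formulation with $O(n^2)$ exponential cones and linear inequalities, while all its linear and semidefinite formulations have exponential size.

## 8 Conclusions

On $n$ scenarios of probability at least $1/N$, every risk measure of the form (2) can be minimized exactly through a convex formulation of the same order of size as an $N$-point quadrature rule. The same formulation handles compact convex ambiguity sets with this lower bound. On the whole simplex, exponentially many three-dimensional cones are necessary whenever $\mu$ has uncountable support. For fixed probabilities, the worst-case size over $K_g$ is determined, up to a fixed power, by the numbers of scenarios at the different scales.

We have not determined the best dependence on $N$ in Theorem 1, nor the best exponent between Theorems 2 and 4. The results concern the size of formulations, and a numerical comparison of (14) with quadrature and cutting-plane methods remains to be carried out.

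## References

1. Acerbi, C.: Spectral measures of risk: a coherent representation of subjective risk aversion. J. Bank. Finance **26**, 1505–1518 (2002)
2. Acerbi, C., Simonetti, P.: Portfolio optimization with spectral measures of risk. arXiv:cond-mat/0203607 (2002)
3. Alaei, S., Fu, H., Haghpanah, N., Hartline, J., Malekian, A.: Bayesian optimal auctions via multi- to single-agent reduction. arXiv:1203.5099 (2012)
4. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3**, 128–151 (2019)
5. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
6. Bertsimas, D., Brown, D.B.: Constructing uncertainty sets for robust linear optimization. Oper. Res. **57**, 1483–1495 (2009)
7. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, pp. 69–87. Gordon and Breach, New York (1970)
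8. Faenza, Y., Fiorini, S., Grappe, R., Tiwary, H.R.: Extended formulations, nonnegative factorizations, and randomized communication protocols. Math. Program. **153**, 75–94 (2015)
9. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118 (2019)
10. Fiorini, S., Rothvoß, T., Tiwary, H.R.: Extended formulations for polygons. Discrete Comput. Geom. **48**, 658–668 (2012)
11. Goemans, M.X.: Smallest compact formulation for the permutahedron. Math. Program. **153**, 5–11 (2015)
12. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
13. Jin, G., Laeven, R.J.A., den Hertog, D.: Robust optimization of rank-dependent models with uncertain probabilities. arXiv:2502.11780 (2025)
14. Kouri, D.P.: Spectral risk measures: the risk quadrangle and optimal approximation. Math. Program. **174**, 525–552 (2019)
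15. Pichler, A.: Spectral risk measures, with adaptions for stochastic optimization. arXiv:1209.3570 (2012)
16. Postek, K., den Hertog, D., Melenberg, B.: Computationally tractable counterparts of distributionally robust constraints on risk measures. SIAM Rev. **58**, 603–650 (2016)
17. Rockafellar, R.T., Royset, J.O.: Superquantile/CVaR risk measures: second-order theory. Ann. Oper. Res. **262**, 3–28 (2018)
18. Scheiderer, C.: Second-order cone representation for convex sets in the plane. SIAM J. Appl. Algebra Geom. **5**, 114–139 (2021)
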